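\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\uT}{\underline{T}}
\newcommand{\oT}{\overline{T}}
\DeclareMathOperator{\pa}{par}
\DeclareMathOperator{\red}{red}

\title{Localized Diffusion Models without Log-Concavity}
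\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A localized diffusion model computes each component of the score from a window of radius $r$.
For strongly log-concave Markov random fields the resulting error decays exponentially in $r$, and this has been expected to extend beyond log-concavity.
We show that it does not, and we determine the rate that replaces it.
For every smooth Markov random field on a lattice with $D$ coordinates, the error is $O(D/r)$.
In two or more spatial dimensions this is sharp up to powers of $\log r$, both for the score and for the generated distribution.
The lower bound holds for a field with zero correlation length: nonadjacent regions are independent under every conditioning, and all conditional laws satisfy a dimension-free log-Sobolev inequality.
On this field the model, run with its exact population score, makes an error of constant size on a patch of constant size, for every radius up to nearly the width of the lattice.
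The cause is that all sites are denoised at once.
Denoising a bounded number of sublattices in turn restores exponential decay for every strongly mixing field.
\end{abstract}

\section{Introduction}

Diffusion models generate samples by reversing a noising process, which requires the score function of the noised data.
In high dimension this function can be learned only if it has some structure.
For spatial data the natural candidate is \emph{locality}: each variable interacts directly with its neighbors alone.

Gottwald, Liu, Marzouk, Reich and Tong \cite{GLMRT} built the \emph{localized diffusion model} on this idea.
It learns the score at each site as a function of a window of radius $r$.
They prove that for a smooth and strongly log-concave Markov random field in $\R^D$, the price of this restriction is $O(De^{-cr})$.
A radius of order $\log D$ then suffices, so the learning problem becomes low-dimensional.
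They expect that log-concavity is not essential, and its removal is the first of their open problems.

One obstruction is familiar.
A field with several phases has long-range correlations, and a local sampler cannot choose the same phase everywhere.
The substantial question is whether anything else can go wrong.
If the target has no long-range dependence, does its score stay local as noise is added, and does the localized model sample it correctly?

We answer both questions in the negative, find the true rate, and give a remedy.
\begin{itemize}
\item For every smooth Markov random field, at any temperature, the localization error is $O(D/r)$ (Theorem~\ref{thm:upper}).
\item Our main result is that this rate is sharp up to logarithms, even for a planar field with zero correlation length (Theorem~\ref{thm:main}).
The lower bound applies to the generated samples as well as to the score.
Moreover, the error of the generated marginals on patches of fixed size does not tend to zero as $r$ grows.
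\item If a bounded number of sublattices are denoised one after another, the error is $O(De^{-cr})$ for every strongly mixing field (Theorem~\ref{thm:stag}).
\end{itemize}

The lower bound uses the fact that Gaussian noise erases fine detail before coarse detail.
We store independent bits at a fine scale, and parities of neighboring bits at a coarse scale.
At an intermediate noise level the parities are legible and the bits are not.
A chain of such parities ties together two distant variables.
The localized sampler generates these two variables independently, at a time when the parities can no longer be changed.
A bare chain would be destroyed by a single wrong parity or a single legible bit, so we protect it against both by a planar fault-tolerant encoding.

Section~\ref{sec:setup} recalls the model and defines the classes of targets.
Section~\ref{sec:results} states the three theorems, and Section~\ref{sec:constr} constructs the field used in the lower bound.
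The proofs are in the appendices.

\subsection{Related work}

\subsubsection{Locality along the diffusion}

Hu et al.~\cite{HLZG} show that local denoising succeeds when conditional mutual information decays exponentially along the whole path.
Later work relates its breakdown to symmetry breaking and speciation \cite{ZHLOG,LOZ}, and studies the extrapolation of local scores across system sizes \cite{Xi}.
Zhang and Gopalakrishnan prove the required decay at sufficiently high temperature \cite{ZG1} and for sufficiently weak noise \cite{ZG2}.
Theorem~\ref{thm:main} shows that mixing of the target cannot replace these perturbative hypotheses.
Failures of diffusion sampling on easy targets are also discussed in \cite{GDKZ,MV}.
Those examples are of mean-field type, and they rest on methods of statistical physics or on computational conjectures.
Our lower bound is on a lattice and is unconditional.

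\subsubsection{Dependence created by noise}

It is known that noise can destroy the Gibbs property \cite{EFHR}.
Rebeschini and van Handel \cite{RvH} obtain long-range order in the posterior of independent spins when only products of neighboring spins are observed.
The work closest to our construction is \cite{ZG1}, which builds on \cite{RBH}.
There, fault tolerance produces long-range conditional mutual information in thermal quantum cluster states whose bulk has been completely dephased.
We take the idea of using fault tolerance from these papers.
In our setting every coordinate is observed through the same Gaussian channel, the lattice is planar, and we must also follow a sampler whose law differs from that of the noised data.

Our encoding is a classical form of concatenated fault tolerance with local gates \cite{AB,Got}.
It alternates the two halves of Shor's code \cite{Shor} on a normal factor graph \cite{For}, and it treats overlapping faults by the truncation idea of \cite{AGP}.
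We prove everything we need about it.
Hiding information in a high frequency of a Gaussian variable is familiar from Gaussian pancakes; see \cite{Song}.

\subsubsection{Area laws and sequential sampling}

Theorem~\ref{thm:upper} combines de Bruijn's identity with the argument behind the thermal area law \cite{WVHC}.
Theorem~\ref{thm:stag} is related to local sequential sampling under strong spatial mixing \cite{FY}, and to guarantees for masked diffusion under conditional mixing \cite{She}.
In our version the number of stages depends neither on the accuracy nor on the dimension.

\subsection{Notation}

\begin{itemize}
\item Lattice. $\Lambda=\{1,\dots,n\}^\nu$ has nearest-neighbor edges and graph distance $\dist$. The ball of radius $r$ about $j$ is $\mcN_j^r$. Each \emph{site} carries $d$ real \emph{coordinates}, so $D=d|\Lambda|$. Subscripts select sites or coordinates.
\item Probability. $\gamma$ is the standard Gaussian density in any dimension. $\TV\in[0,1]$ is total variation distance, $\KL$ is relative entropy, and $I$ is mutual information.
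\item Bits. Sums of bits are taken modulo $2$.
\end{itemize}

\section{Diffusion models and localized distributions}
\label{sec:setup}

\subsection{Localized diffusion models}

Let $X\sim p$, and let $X(t)$ be the Ornstein--Uhlenbeck process started at $X$.
Thus $X(t)$ is $\alpha_tX$ plus independent Gaussian noise of variance $\sigma_t^2$, where $\alpha_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$.
Its density is $p_t=\gamma P_tf$, where $f=p/\gamma$ and $P_t$ is the Ornstein--Uhlenbeck semigroup.
It is convenient to work with the \emph{relative score}
\[
 v(x,t)=\nabla\log P_tf(x)=\nabla\log p_t(x)+x .
\]
For a set $B$ of coordinates or sites that contains $k$, put
\[
 v_k^B(x,t)=\E\big[v_k(X(t),t)\mid X_B(t)=x_B\big].
\]
This is the $k$th component of the relative score of the marginal on $B$.
Write $v^r_j$ for the case $B=\mcN_j^r$.
By \cite[Proposition 3.3]{GLMRT}, $v^r_j-x_j$ minimizes the localized score matching loss.
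It is what the model learns from unlimited data with an unrestricted function class on each window.
The \emph{localization error} is
\begin{equation}
 \mcE_r(p)=\int_0^\infty\E\,\|v(X(t),t)-v^r(X(t),t)\|^2\dd t .
\end{equation}
The localized sampler is
\begin{equation}
\label{eq:sampler}
 \mathrm dY(u)=\big(-Y(u)+2v^r(Y(u),\oT-u)\big)\dd u+\sqrt2\dd W(u),\qquad Y(0)\sim\gamma,
\end{equation}
and $q^r$ denotes the law of $Y(\oT-\uT)$.
We call $t=\oT-u$ the noise time.
The usual Girsanov argument \cite{CCL}, \cite[Proposition 3.1]{GLMRT} gives
\begin{equation}
\label{eq:girs}
 \KL(p_{\uT}\|q^r)\le e^{-2\oT}\KL(p\|\gamma)+\mcE_r(p).
\end{equation}

\subsection{Locality structure}

\begin{defn}
The class $\mcP(M)$ consists of the positive $C^2$ densities on $(\R^d)^\Lambda$ such that $\|\nabla^2\log p\|\le M$ everywhere, $\E\|X_j\|^2\le Md$ for all $j$, and $\nabla^2_{ij}\log p=0$ whenever $\dist(i,j)\ge2$.
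\end{defn}

These are the localized distributions of \cite{GLMRT}, with a moment bound in place of strong log-concavity.
We use two notions of mixing.

\begin{defn}
A density $p$ is \emph{$(C_0,c_0)$-strongly mixing} if
\begin{equation}
\label{eq:ssm}
 \big|\log p(x_k\mid x_S)-\log p(x_k\mid x_S')\big|\le C_0e^{-c_0\dist(k,l)}
\end{equation}
whenever $S\subset\Lambda$, $k\notin S$, and $x_S,x_S'$ differ only at a site $l$ with $\dist(k,l)\ge2$.
It is \emph{perfectly mixing} if $X_U$ and $X_V$ are independent given $X_S$ for all $U,V,S\subset\Lambda$ with $\dist(U,V)\ge2$.
\end{defn}

Condition \eqref{eq:ssm} is the ratio form of the Dobrushin--Shlosman mixing condition \cite{DS}.
Perfect mixing implies it with $C_0=0$.

\section{Localized diffusion models without log-concavity}
\label{sec:results}

\subsection{A general upper bound}

The first result needs no mixing assumption.

\begin{thm}
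\label{thm:upper}
For every $p\in\mcP(M)$ and $r\ge1$, we have $\mcE_r(p)\le 2\nu^2M^2D/r$.
\end{thm}

The proof is in Appendix~\ref{app:upper}.
It compares the model with the crude scheme that cuts $\Lambda$ into blocks and generates them independently.

\subsection{A matching lower bound}

The next theorem shows that overlapping windows may do essentially no better than independent blocks, even under perfect mixing.

\begin{thm}
\label{thm:main}
There are absolute constants $M,C,c,R,t_0,t_*>0$ with the following property.
For all $\nu\ge2$ and all sufficiently large $n$, there is a perfectly mixing $p\in\mcP(M)$ with $d=56$.
Its coordinates are pairwise independent standard Gaussians, and every conditional law $p(\cdot\mid x_S)$, $S\subset\Lambda$, satisfies a log-Sobolev inequality with constant $M$.
For every radius $1\le r\le n/(\log n)^C$, the following hold with
\[
 m_r=\frac{cD}{r\,(\log 2r)^C}.
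\]
\begin{enumerate}
\item[(1)] \emph{Scores.} There are sites $i,j$ with $\dist(i,j)=r+1$ such that $\|\nabla_{ij}^2\log p_t\|_\infty\ge c$ for all $t\in[t_*/2,t_*]$. Moreover,
\[
 \mcE_r(p)\ge m_r .
\]
The same lower bound holds for every approximation of the score whose components depend on their windows and on a common global statistic $\mathsf S(x,t)$ with at most $e^{m_r}$ values.
\item[(2)] \emph{Samples.} If $0\le\uT\le t_0$ and $\oT\ge\log D$, then
\[
 \KL(p_{\uT}\|q^r)\ge m_r,\qquad \TV(p_{\uT},q^r)\ge1-e^{-m_r}.
\]
\item[(3)] \emph{Marginals.} For the same $\uT$ and $\oT$, there is a ball of radius $R$ on which the marginals of $p_{\uT}$ and $q^r$ are at total variation distance at least $1/10$.
\end{enumerate}
\end{thm}

The field is built in Section~\ref{sec:constr}, and the proof is in Appendix~\ref{app:main}.
By \eqref{eq:girs} and Theorem~\ref{thm:upper}, both $\mcE_r(p)$ and $\KL(p_{\uT}\|q^r)$ equal $D/r$ up to powers of $\log 2r$, for one target and the whole range of radii.

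\begin{rem}
(1) Accuracy in total variation requires windows with $D/(\log D)^{O(1)}$ coordinates.
So on this target localization gives essentially no reduction of the effective dimension, which governs the statistical rate in \cite[Theorem 3.4]{GLMRT}.

(2) For multimodal data, \cite{GLMRT} supplies the local network with a few global statistics, such as the spatial mean.
By part (1), the score cannot be repaired in this way unless the number of global bits is of order at least $D/(r(\log 2r)^C)$.

(3) The relative entropy per coordinate tends to zero as $r\to\infty$, while the error in part (3) stays above $1/10$.
Thus a bound of the form $\KL\le\varepsilon D$ gives no uniform control of small marginals, even for perfectly mixing targets.
\end{rem}

\subsection{Staggered localized diffusion models}

Split $\Lambda$ into the $R_0^\nu$ residue classes modulo $R_0$, and generate them in a fixed order.
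At a given stage, let $V$ be the current class and $S$ the union of the earlier classes.
Run a diffusion model for the law of $X_V$ given $X_S$, down to noise time $0$.
Its score at $j\in V$ is a function of $\mathsf Y=(X_S,X_V(t))$.
Localize it as before, by taking its conditional expectation given the part of $\mathsf Y$ in $\mcN_j^r$.
This is again the minimizer of a denoising loss on a window, so the components can still be trained in parallel.

Let $\mcE_r^{\rm stag}(p)$ be the sum of the localization errors of all stages, and let $q^{r,\rm stag}$ be the generated law.

\begin{thm}
\label{thm:stag}
Let $p\in\mcP(M)$ be $(C_0,c_0)$-strongly mixing.
There are $R_0,C',c'>0$, depending only on $\nu,M,C_0,c_0$, such that for all $r\ge1$,
\[
 \mcE_r^{\rm stag}(p)\le C'De^{-c'r},\qquad
 \KL(p\|q^{r,\rm stag})\le e^{-2\oT}\KL(p\|\gamma)+C'De^{-c'r}.
\]
\end{thm}

The proof is in Appendix~\ref{app:stag}.

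\begin{rem}
For a perfectly mixing field, the two classes of a checkerboard suffice.
The even sites are independent, and given them the odd sites are independent and depend only on their neighbors.
Hence the field of Theorem~\ref{thm:main} has zero localization error with two stages and $r=1$.
\end{rem}

\section{Construction of the target}
\label{sec:constr}

\subsection{Fault-tolerant wires}

A \emph{network} is a finite set of nodes, each with two or three \emph{ports} and each of type $=$ or $+$.
All ports but two are paired into \emph{edges} between distinct nodes.
One end of each edge is designated its \emph{owner}.
The unpaired ports are the \emph{terminals} $a$ and $b$.
Each terminal belongs to its own two-port node of type $=$, called a \emph{gate}.
The other nodes are \emph{inner}.
A \emph{drawing} places the nodes on the sites of a rectangle in $\mathbb Z^2$, at most $7$ per site, so that the two ends of each edge are at distance at most $1$.

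An \emph{assignment} gives a bit to each port, with equal bits on paired ports.
It \emph{satisfies} a node of type $=$ if the bits of that node are equal, and a node of type $+$ if they sum to zero.
For a set $F$ of nodes, thought of as faults, define two sets of terminal pairs:
\begin{itemize}
\item $\mcC^+(F)$ comes from the assignments that satisfy all nodes outside $F$;
\item $\mcC^-(F)$ comes from the assignments that satisfy all nodes and vanish on the ports of $F$.
\end{itemize}
Clearly $\mcC^-(F)\subset\mcC^+(F)$.
Call $F$ \emph{harmless} if both sets equal $\{00,11\}$, and \emph{harmful} otherwise.
For harmless $F$, the terminals must agree even if the nodes of $F$ are broken, and their common value stays hidden even if the ports of $F$ are read.

A random set $F$ is \emph{$(Q,\delta)$-sparse} if $\PP(S\subset F)\le Q\delta^{|S|}$ for every set $S$.
Summing over the $2^{|S|}$ ways to split $S$ shows that, for $\delta\le1$ and any joint law,
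\begin{equation}
\label{eq:union}
 \text{the union of two $(Q,\delta)$-sparse sets is $(Q,2\sqrt\delta)$-sparse.}
\end{equation}

\begin{prop}
\label{prop:wire}
There are absolute constants $K,\kappa\ge1$ and $R_1,R_2,\dots$ with the following property.
For every $\Delta\ge2$ there is a network, called a \emph{wire}, drawn in a rectangle of diameter $\Delta$ and height $w_\Delta\le K(\log\Delta)^\kappa$, with $a$ at the lower left corner and $b$ at the upper right corner.
For each $k\ge1$, its harmful sets are covered by three families $\mcF^k_a,\mcF^k_b,\mcF^k_*$ such that:
\begin{enumerate}
\item[(1)] for $i\in\{a,b\}$, whether $F\in\mcF_i^k$ depends only on the nodes of $F$ within distance $R_k$ of $i$;
\item[(2)] if $F$ is $(Q,\delta)$-sparse and $\delta\le1/K$, then
\[
 \PP(F\in\mcF^k_a)\le QK\delta,\qquad \PP(F\in\mcF^k_b)\le QK\delta,\qquad \PP(F\in\mcF^k_*)\le 2^{-k}QK\delta .
\]
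\end{enumerate}
In particular, for any $\delta$, a $(1,\delta)$-sparse set is harmful with probability at most $3K\delta$.
\end{prop}

The proof is in Appendix~\ref{app:wire}.

\subsection{From wires to densities}

We express the constraints of a wire as \emph{checks}, which are sets of ports.
An edge gives the check formed by its two ports, attached to its owner.
A node of type $+$ gives the check formed by all its ports.
A node of type $=$ with ports $i_1,i_2$, and possibly $i_3$, gives $\{i_1,i_2\}$, and possibly $\{i_2,i_3\}$.
These checks are attached to the node itself.
A node has at most $5$ attached checks, a port lies in at most $3$ checks, and a terminal lies in exactly one.

Give each port and each check one real coordinate, located at the site of its node.
This uses at most $7(3+5)=56$ coordinates per site.
Fill the remaining coordinates with independent standard Gaussians.

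Let $A\ge1$ and $1\le\omega\le\Omega$ be constants.
The \emph{frequency} $\omega_k$ of a coordinate is $1$ for a check, $\omega$ for a terminal, and $\Omega$ for any other port.
With $\psi(x)=\tanh(A\sin x)$, define
\begin{equation}
\label{eq:density}
 p=f\gamma,\qquad f(x)=\prod_{\text{checks }c}\Big(1+\psi(x_c)\prod_{i\in c}\psi(\omega_ix_i)\Big).
\end{equation}
This is a probability density, because $\psi$ is odd and $x_c$ appears in only one factor.
Put $\theta=\tanh A<1$ and $\Gamma=3A/(1-\theta)$.
Since $\partial_kP_tf=e^{-t}P_t\partial_kf$,
\begin{equation}
\label{eq:drift}
 v_k^B(x,t)=e^{-t}\,\E[\partial_k\log f(X)\mid X_B(t)=x_B],\qquad |v_k^B|\le\Gamma\omega_ke^{-t}.
\end{equation}

\begin{prop}
\label{prop:benign}
The density \eqref{eq:density} is perfectly mixing, and its coordinates are pairwise independent standard Gaussians.
For some $M$ depending only on $A$ and $\Omega$, it satisfies the conditions defining $\mcP(M)$, and all its conditional laws satisfy a log-Sobolev inequality with constant $M$.
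\end{prop}

The \emph{bit} of coordinate $k$ is $\chi_k(x)=\mathbf 1\{\sin(\omega_kx_k)<0\}$.
A check $c$ is \emph{violated} in $x$ if $\chi_c(x)\ne\sum_{i\in c}\chi_i(x)$.
It is \emph{bad} if it is violated or $|\sin x_c|\le A^{-1/2}$.

\begin{lem}
\label{lem:checks}
Let $\rho=12A^{-1/2}+1-\tanh^4\sqrt A$ and $\varepsilon=(10\rho)^{1/175}$.
\begin{enumerate}
\item[(1)] Under $p$, each check is bad with probability at most $\rho$.
\item[(2)] Give each check an event of probability at most $2\rho$, determined by the values of $X$ and $X(t)$ at that check and its ports.
Then the set of nodes with an attached check whose event occurs is $(1,\varepsilon)$-sparse.
\item[(3)] Let $F$ be harmless. Suppose that every check attached outside $F$ is violated in neither $x$ nor $x'$, and has the same bit in both.
Then $\chi_a(x)+\chi_a(x')=\chi_b(x)+\chi_b(x')$.
\end{enumerate}
\end{lem}

Both results are proved in Appendix~\ref{app:density}.
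From now on $A$ is fixed so large that
\begin{equation}
\label{eq:A}
 2\varepsilon^{1/4}\le\frac1{1000K}.
\end{equation}
By \eqref{eq:union}, a union of two $(1,\varepsilon)$-sparse sets then lies in each family of Proposition~\ref{prop:wire} with probability at most $0.001$.

\subsection{The score at a terminal}

By its Fourier series, a Gaussian variable of any mean and of variance at least $s^2$, reduced modulo $2\pi$, has a density relative to the uniform law that lies within
\begin{equation}
\label{eq:wrap}
 1\pm h(s),\qquad h(s)=2\sum_{k\ge1}e^{-k^2s^2/2}.
\end{equation}
The next lemma says that the score at $a$ is of order one, but almost vanishes once the single coordinate $b$ is hidden.
The second bound is uniform in $x$, so it can be used along the paths of the sampler.

\begin{lem}
\label{lem:terminal}
(1) There are $t_*,J>0$, depending only on $A$ and $\omega$, such that $\E\, v_a(X(t),t)^2\ge J$ for $0<t\le t_*$.

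(2) If $B$ contains $a$ but not $b$, then for all $x$ and $t>0$,
\[
 |v_a^B(x,t)|\le\Gamma\omega\,\eta(t),\qquad \eta(t)=\min\{1,\,18K\,h(\Omega\sigma_t)\}.
\]
The same holds with $a$ and $b$ exchanged.
\end{lem}

The proof is in Appendix~\ref{app:terminal}.

\section{Conclusions}

Without log-concavity, the worst-case error of the localized diffusion model on a lattice of dimension at least two is $D/r$, up to powers of $\log r$.
Even perfect mixing does not improve this rate or make small marginals converge uniformly.
The loss comes from the noise schedule, and a bounded number of stages removes it for strongly mixing fields.

Our construction is a worst case, and we do not claim that typical data behave like it.
Its constants are very large, and it is not translation invariant.
It would be interesting to remove the logarithmic gap, and to find the worst rate among translation-invariant strongly mixing fields in the plane.

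\appendix

\section{Proofs in Section 3}

\subsection{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

\begin{proof}
Cut $\Lambda$ into blocks along a grid of spacing $\lfloor r/\nu\rfloor+1$.
Each block $B$ has diameter at most $r$, and at most $\nu^2|\Lambda|/r$ edges are cut.
Let $p_B$ be the marginal on $B$, and let $\bar p$ be the product of these marginals.

For $j\in B$ we have $B\subset\mcN_j^r$, so
\[
 \E\|v_j-v_j^r\|^2\le\E\|v_j-v_j^B\|^2=\E\|v_j\|^2-\E\|v_j^B\|^2 .
\]
De Bruijn's identity \cite{BGL} says that the time integral of the mean squared relative score of a law equals its relative entropy with respect to $\gamma$.
Applying it to $p$ and to each $p_B$ gives
\[
 \mcE_r(p)\le\KL(p\|\gamma)-\sum_B\KL(p_B\|\gamma)=\KL(p\|\bar p).
\]

The lattice has no triangles.
By the Hammersley--Clifford theorem, $\log p$ is therefore a sum of one-site terms and edge terms $U_{ij}(x_i,x_j)$, and we may take $U_{ij}(x_i,0)=U_{ij}(0,x_j)=0$.
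The mixed derivative of $U_{ij}$ is $\nabla^2_{ij}\log p$, so $|U_{ij}|\le M\|x_i\|\|x_j\|$.
Since $p$ and $\bar p$ have the same block marginals,
\[
 \KL(p\|\bar p)+\KL(\bar p\|p)=\E_p\log p-\E_{\bar p}\log p
 =\sum_{ij\text{ cut}}(\E_p-\E_{\bar p})U_{ij}\le 2M^2d\,\frac{\nu^2|\Lambda|}{r}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
\emph{Step 1: the constants.}
The constant $A$ was fixed in \eqref{eq:A}. Choose the others in the following order.
\begin{itemize}
\item Take $t_1\in(0,1)$ with $4\Gamma t_1\le A^{-1/2}$.
\item Take $\omega$ with $h(\omega\sigma_{t_1/2})\le0.1$. This fixes $t_*$ and $J$ in Lemma~\ref{lem:terminal}.
\item Take $\Omega\ge\omega$ so large that
\begin{equation}
\label{eq:Omega}
 \Gamma^2\omega^2\eta(t_*/2)^2\le J/4,\qquad 2\Gamma^2\omega^2\int_0^{t_1}\eta(t)^2\dd t\le5\cdot10^{-5}.
\end{equation}
This is possible because $\eta\le1$ and $\eta(t)\to0$ for each $t>0$ as $\Omega\to\infty$.
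\item Take $t_0\in(0,t_1/2]$ such that each check is bad with probability at most $2\rho$ under $p_t$, for all $t\le t_0$.
This is possible by Lemma~\ref{lem:checks}(1), since the joint law of a check and its ports is one of finitely many, and each is continuous in total variation at $t=0$.
\end{itemize}
None of these depends on the wire.

\medskip\noindent\emph{Step 2: the field.}
In the $n\times n$ square, reserve for each $\Delta\ge2$ exactly $\lfloor n/(3\Delta w_\Delta\log^2\Delta)\rfloor$ horizontal strips of height $w_\Delta$.
They fit, because $\sum_{\Delta\ge2}1/(\Delta\log^2\Delta)<3$.
Put $\lfloor n/(\Delta+1)\rfloor$ disjoint wires of diameter $\Delta$ in each such strip.
For $\nu>2$, repeat this in every parallel plane.
Let $p$ be the product of the densities \eqref{eq:density}, with independent standard Gaussians elsewhere.
The properties in Proposition~\ref{prop:benign} pass to this product.

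Let $C=\kappa+3$, $r\le n/(\log n)^C$, and $n$ be large.
For each $\Delta\in(r,2r]$, both floors above are at least $1$, and so at least half of their arguments.
Hence some wire has diameter exactly $r+1$, and the number $m$ of \emph{long} wires, those of diameter greater than $r$, satisfies
\begin{equation}
\label{eq:m}
 m\ge \frac{c_1D}{r(\log2r)^C}
\end{equation}
for an absolute constant $c_1>0$. We take $c$ to be a sufficiently small multiple of $c_1$.

The wires are independent.
So the exact and localized scores at a coordinate depend only on its own wire, and \eqref{eq:sampler} runs independently on different wires.
Its drift is globally Lipschitz, because $f$ is bounded below and has bounded derivatives.

\medskip\noindent\emph{Step 3: scores.}
Fix $t\in[t_*/2,t_*]$.
Number the long wires $1,\dots,m$ so that the sum of the two planar lattice coordinates of $b_k$ is nondecreasing in $k$.
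Then the window of $a_k$ contains none of $b_k,\dots,b_m$.
Let $\mcH_k$ be generated by all coordinates of $X(t)$ other than these.
Lemma~\ref{lem:terminal} and \eqref{eq:Omega} give
\begin{equation}
\label{eq:gap}
 \E\big(v_{a_k}-\E[v_{a_k}\mid\mcH_k]\big)^2\ge3J/4 .
\end{equation}
Setting $x_{b_k}=0$ in $v_{a_k}$ gives an $\mcH_k$-measurable approximation with mean squared error at most $\|\partial_{a_k}\partial_{b_k}\log p_t\|_\infty^2$.
With \eqref{eq:gap}, this proves the claim on the Hessian.

Now let $\mathsf S$ take at most $e^{m_r}$ values.
Given $\mcH_k$, the score $v_{a_k}$ is a function of $X_{b_k}(t)$ bounded by $\Gamma\omega$.
By Pinsker's inequality,
\[
 \E\big(\E[v_{a_k}\mid\mcH_k,\mathsf S]-\E[v_{a_k}\mid\mcH_k]\big)^2
 \le2\Gamma^2\omega^2\,I(\mathsf S;X_{b_k}(t)\mid\mcH_k).
\]
By the chain rule, these mutual informations sum to at most $m_r$.
So any approximation that uses the windows and $\mathsf S$ has mean squared error at least
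$3mJ/4-2\Gamma^2\omega^2m_r\ge mJ/2$.
Integrating over $t$ and using \eqref{eq:m} proves part (1).

\medskip\noindent\emph{Step 4: two copies of the sampler.}
Consider one long wire; from here on, all laws refer to this wire.
Modify \eqref{eq:sampler} by replacing $v_a^r$ and $v_b^r$ with zero during the noise times $[\uT,t_1]$.
By Girsanov's theorem, Lemma~\ref{lem:terminal}(2) and \eqref{eq:Omega}, the relative entropy between the two path laws is at most $5\cdot10^{-5}$.
So the modification changes the output law by at most $0.005$ in total variation.

Run two copies of the modified sampler from the same initial state, which may have any law.
Drive them by the same Brownian motions, except that the increments of $W_a$ during $[\uT,t_1]$ are independent in the two copies.
The outputs $Z$ and $Z'$ have a common law $\widetilde q$, and they have three properties.
\begin{itemize}
\item $Z_b=Z_b'$, because coordinate $b$ evolves autonomously on this last interval.
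\item $|Z_c-Z_c'|\le4\Gamma t_1\le A^{-1/2}$ for every check $c$, by \eqref{eq:drift}.
So a check that is bad in neither output has the same bit in both.
\item Given the state at noise time $t_1$, the variables $Z_a,Z_a'$ are independent identically distributed Gaussians of variance at least $\sigma_{t_1/2}^2$.
By \eqref{eq:wrap}, their bits differ with probability at least $(1-0.1^2)/2=0.495$.
\end{itemize}
Let $F(x)$ be the set of nodes with an attached check that is bad in $x$.
If $F(Z)\cup F(Z')$ is harmless, the first two properties and Lemma~\ref{lem:checks}(3) give $\chi_a(Z)=\chi_a(Z')$.
Therefore
\begin{equation}
\label{eq:harm}
 \PP\big(F(Z)\cup F(Z')\text{ is harmful}\big)\ge0.495 .
\end{equation}

\medskip\noindent\emph{Step 5: samples.}
On an enlarged probability space, take $G,G'$ with law $p_{\uT}$ such that
$\PP(G\ne Z)=\PP(G'\ne Z')=\TV(\widetilde q,p_{\uT})$.
By Lemma~\ref{lem:checks}(2), $F(G)$ and $F(G')$ are $(1,\varepsilon)$-sparse, so their union is harmful with probability at most $0.003$.
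Now \eqref{eq:harm} gives $\TV(\widetilde q,p_{\uT})\ge0.246$.
Undoing the modification, the sampler is at distance at least $1/5$ from the target on each long wire.

Each long wire thus contributes at least $2/25$ to the relative entropy, and has Hellinger affinity at most $\sqrt{1-1/25}\le e^{-1/50}$.
For the whole field, the relative entropy is at least $2m/25$ and the total variation distance is at least $1-e^{-m/50}$.
This proves part (2).

\medskip\noindent\emph{Step 6: marginals.}
Take a wire of diameter $r+1$, and start the modified sampler from $p_{\oT}$ in place of $\gamma$.
Since $\KL(p_{\oT}\|\gamma)\le e^{-2\oT}D\log2\le1/D$, this changes its output law by at most $0.005$ when $n$ is large.

Every site of the rectangle other than a corner sees the whole wire in its window.
So the relative score used by the modified sampler differs from the exact one in at most $4d$ coordinates.
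By \eqref{eq:drift}, each difference is at most $2\Gamma\Omega e^{-t}$.
The Girsanov density of its path law with respect to the exact reverse process therefore has second moment at most $Q^2$, where $Q=\exp(8d\,\Gamma^2\Omega^2)$.
By Cauchy--Schwarz, $\widetilde q(E)\le Q\,p_{\uT}(E)^{1/2}$ for every event $E$.
Hence $F(Z)$ is $(Q,\varepsilon^{1/2})$-sparse, and $F=F(Z)\cup F(Z')$ is $(Q,2\varepsilon^{1/4})$-sparse.
Fix $k$ with $2^k\ge Q$; it is an absolute constant.
By Proposition~\ref{prop:wire} and \eqref{eq:A}, $\PP(F\in\mcF_*^k)\le0.001$.

Put $R=R_k+1$.
For $i\in\{a,b\}$, let $\tau_i$ be the total variation distance between the marginals of $\widetilde q$ and $p_{\uT}$ on the ball of radius $R$ about $i$.
The event $F\in\mcF_i^k$ depends only on the restrictions of $Z$ and $Z'$ to this ball.
Coupling just these restrictions, as in Step 5, gives $\PP(F\in\mcF_i^k)\le2\tau_i+0.001$.
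By \eqref{eq:harm},
\[
 0.495\le2\tau_a+2\tau_b+0.003,
\]
so $\max\{\tau_a,\tau_b\}\ge0.123$.
Undoing the two modifications costs at most $0.01$, which proves part (3).
\end{proof}

\subsection{Proof of Theorem \ref{thm:stag}}
\label{app:stag}

We use Dobrushin's comparison theorem \cite[Theorem 8.20]{Geo} in the following form.
Let $\mu,\mu'$ be laws on a finite product of Euclidean spaces.
Let $H_{kl}$ bound the total variation change in the conditional law of site $k$ under $\mu$, given all other sites, when site $l$ alone is changed.
Let $g_k$ bound the total variation distance between the conditional laws of site $k$ under $\mu$ and $\mu'$.
If $\max_k\sum_lH_{kl}<1$, then the marginals at $j$ are at distance at most $\sum_k\sum_{s\ge0}(H^s)_{jk}\,g_k$.

\begin{proof}
Fix a stage, a site $j\in V$ and $t>0$.
For $\mathsf y=(x_S,y_V)$, let $\mu_{\mathsf y}$ be the law of $X_V$ given $\mathsf Y=\mathsf y$.
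Its conditional density at $k\in V$ is proportional to
\[
 p(x_k\mid x_{(S\cup V)\setminus\{k\}})\,\exp\big(-\|y_k-\alpha_tx_k\|^2/2\sigma_t^2\big).
\]
By \eqref{eq:ssm}, changing one $x_l$ with $\dist(k,l)\ge2$ changes the normalized log-density by at most $2C_0e^{-c_0\dist(k,l)}$.
The same bound then holds in total variation.
It does not depend on $y_k$ or $t$, and we take it as $H_{kl}$ for distinct $k,l\in V$, with $H_{kk}=0$.
Distinct sites of $V$ are at distance at least $R_0$, so we can choose $R_0\ge2$ with
\[
 \max_k\sum_{l\in V}H_{kl}\,e^{c_0\dist(k,l)/2}\le\tfrac12 .
\]
By the triangle inequality, $\sum_k\sum_s(H^s)_{jk}e^{c_0\dist(j,k)/2}\le2$.

Suppose $\mathsf y$ and $\mathsf y'$ agree on $\mcN_j^r$.
If $\dist(j,k)<r$, changing the sites of $S$ outside this ball one at a time gives
$g_k\le C_1e^{-c_0(r-\dist(j,k))/2}$, for some $C_1\ge1$.
For $\dist(j,k)\ge r$ this bound is trivial.
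So the marginals of $\mu_{\mathsf y}$ and $\mu_{\mathsf y'}$ at $j$ are at distance at most $\tau=2C_1e^{-c_0r/2}$.

The score at $j$ is $s_j(\mathsf Y)=-\sigma_t^{-1}\E[\zeta\mid\mathsf Y]$, where $\zeta=(X_j(t)-\alpha_tX_j)/\sigma_t$ is standard Gaussian.
Let $e_j(t)$ be its mean squared localization error.
Take $\mathsf Y,\mathsf Y'$ conditionally independent and identically distributed given their common part in $\mcN_j^r$, and couple the two posteriors at $j$ optimally.
This gives standard Gaussian vectors $\zeta,\zeta'$ with $\PP(\zeta\ne\zeta')\le\tau$. Hence
\[
 e_j(t)=\tfrac12\E\|s_j(\mathsf Y)-s_j(\mathsf Y')\|^2
 \le\frac{\sqrt\tau\,(\E\|\zeta-\zeta'\|^4)^{1/2}}{2\sigma_t^2}\le\frac{4d\sqrt\tau}{\sigma_t^2}.
\]
Use this for $e^{-r}\le t\le r$, where the integral of $\sigma_t^{-2}$ is $O(r)$.

For $t<e^{-r}$, use $s_j=\alpha_t^{-1}\E[\nabla_j\log p(X)\mid\mathsf Y]$.
Since $\E\|\nabla_j\log p\|^2=-\E\operatorname{tr}\nabla_{jj}^2\log p\le Md$, we get $e_j(t)\le e^{2t}Md$.
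For $t>r$, use $s_j=\sigma_t^{-2}(\alpha_t\E[X_j\mid\mathsf Y]-X_j(t))$, which gives $e_j(t)\le\alpha_t^2\sigma_t^{-4}Md$.
Integrating and summing over $j\in\Lambda$ proves the first bound.

For the second, apply the Girsanov bound to the path laws of each stage, conditionally on $X_S$, and let $\uT\downarrow0$.
The output of a stage is the limit of its path, taken to be $0$ if the limit does not exist.
By the chain rule, the relative entropies of the stages add up to $\KL(p\|q^{r,\rm stag})$, and their initialization terms add up to $e^{-2\oT}\KL(p\|\gamma)$.
\end{proof}

\section{Proofs in Section 4}

\subsection{Proof of Proposition \ref{prop:wire}}
\label{app:wire}

\begin{proof}
\emph{Step 1: operations.}
Each operation below turns a network $\mcG$ into a network $\mcG'$, and gives every node of $\mcG'$ a \emph{parent} in $\mcG$.

\emph{Subdivision} replaces edges by paths of two-port nodes of type $=$.
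An old node is its own parent, and the parent of a new node is the owner of its edge.

\emph{Doubling of type $\tau\in\{=,+\}$} makes three replacements.
\begin{itemize}
\item An inner node $u$ becomes two copies $u^1,u^2$ of itself, with parent $u$.
\item A gate $g$ becomes a single node $g^1=g^2$ of type $\tau$, joined to a new gate $g'$. Both have parent $g$.
\item An edge $e=uu'$ becomes two nodes $e^1,e^2$ of type $\tau$, joined to each other by an edge called the \emph{rung}. The node $e^s$ is also joined to $u^s$ and $u'^s$. Its parent is the owner of $e$.
\end{itemize}

Let $F'$ be a set of nodes of $\mcG'$, and let $\pa F'$ be the set of their parents.
After a doubling we also define a set $\red F'$ of nodes of $\mcG$.
Call $u^s$, together with the nodes $e^s$ for the edges $e$ at $u$, \emph{layer $s$ of $u$}.
Fix a proper coloring of $\mcG$ with four colors, and examine the inner nodes color by color.
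Select $u$ if both its layers meet $F'$, after ignoring the edges that join $u$ to nodes already selected.
Finally, select a gate $g$, with edge $e$, if $F'$ meets $\{g',g^1,e^1,e^2\}$.
Let $\red F'$ be the set of selected nodes.
Then every $u\notin\red F'$ has a layer $s(u)$ that avoids $F'$, except possibly on edges leading to $\red F'$.

\medskip\noindent\emph{Step 2: reduction of faults.}
We claim that
\begin{equation}
\label{eq:reduce}
 \mcC^+_{\mcG'}(F')\subset\mcC^+_{\mcG}(F^+),\qquad \mcC^-_{\mcG'}(F')\supset\mcC^-_{\mcG}(F^-),
\end{equation}
where
\[
\begin{array}{c|ccc}
 &\text{subdivision}&\text{doubling of type }=&\text{doubling of type }+\\ \hline
 F^+&\pa F'&\red F'&\pa F'\\
 F^-&\pa F'&\pa F'&\red F'
\end{array}
\]
In each case below the terminal bits are left unchanged.

For the first inclusion, take an assignment on $\mcG'$ that satisfies all nodes outside $F'$.
\begin{itemize}
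\item Subdivision. Give each old edge the bit found next to its non-owner.
If its owner is outside $\pa F'$, the whole path carries that bit.
So every node outside $\pa F'$ sees the same bits as before.
\item Type $+$. Give $e$ the sum of the bits on $e^1u^1$ and $e^2u^2$, where $u$ is its non-owner.
If its owner is outside $\pa F'$, then $e^1,e^2$ are satisfied and this sum is the same at both ends.
So an inner node outside $\pa F'$ sees the sum of two satisfying words.
A gate outside $\pa F'$ is satisfied because $g^1$ and $g'$ are.
\item Type $=$. If $e$ has an end $u\notin\red F'$, give it the bit on $e^{s(u)}u^{s(u)}$. Otherwise give it $0$.
If both ends are outside $\red F'$, both prescriptions equal the bit on the rung, so they agree.
Each inner $u\notin\red F'$ now sees the same bits as the satisfied node $u^{s(u)}$.
A gate outside $\red F'$ is satisfied because $g^1$ and $g'$ are.
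\end{itemize}

For the second inclusion, take an assignment on $\mcG$ that satisfies all nodes and vanishes on the ports of $F^-$.
After a doubling, put the terminal bit on each edge $g^1g'$.
\begin{itemize}
\item Subdivision and type $=$. Copy the bit of $e$ to all edges derived from $e$.
All nodes are satisfied, and the ports of a node vanish whenever those of its parent do.
\item Type $+$. An edge $e=uu'$ with bit $1$ has both ends outside $\red F'$.
Put $1$ on $u^{s(u)}e^{s(u)}$ and on $u'^{s(u')}e^{s(u')}$, and also on the rung if $s(u)\ne s(u')$.
Put $0$ on all remaining edges.
All nodes are satisfied, and by the choice of the layers no node of $F'$ has a nonzero port.
\end{itemize}
This proves \eqref{eq:reduce}.

\medskip\noindent\emph{Step 3: drawing.}
Suppose $\mcG$ is drawn in $\{0,\dots,L-1\}\times\{0,\dots,w-1\}$, with its gates at the two required corners.
Apply a doubling of type $=$ and then one of type $+$, placing each new node at the site of its parent.
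A node has at most $8$ children in a doubling, so there are now at most $448$ nodes per site.

Let $\lambda=25\cdot448$.
Label the nodes greedily by $0,\dots,\lambda-1$, so that distinct nodes at $\ell^\infty$-distance at most $2$ get distinct labels.
Begin with the gates of $a$ and $b$, which get $0$ and $\lambda-1$.
Move the node with site $z$ and label $l$ to $\lambda z+(l,l)$.
The gates are then at the corners of a $\lambda L\times\lambda w$ rectangle.

Route each edge horizontally from its owner and then vertically to its other end, subdividing it at every intermediate site.
If two horizontal segments share a site, their owners have the same label and came from sites at distance at most $2$, so the owners coincide.
Thus a site meets at most $3$ horizontal segments, and likewise at most $3$ vertical ones.
It holds at most one old node, and hence at most $7$ nodes in all.
By further subdividing the edge of the gate of $b$, we may also move that gate to the right by any number of columns from $0$ to $\lambda-1$.

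Call the two doublings and this subdivision a \emph{round}.
In each of its three operations, the number of children of a node is bounded by an absolute constant $K_1\ge3$.

\medskip\noindent\emph{Step 4: probabilities in one round.}
Suppose the set of inner nodes of $F'$ is $(Q,\delta)$-sparse.
The children of an inner node are inner, and distinct nodes have distinct children.
So the inner part of $\pa F'$ is $(Q,K_1\delta)$-sparse.

If a set $S$ of inner nodes lies in $\red F'$, each of them has a witness from $F'$ in each layer.
These $2|S|$ witnesses are inner nodes, and they are distinct, because a node ignores the edges it shares with nodes selected earlier.
There are at most $16$ possible pairs of witnesses per node.
So the inner part of $\red F'$ is $(Q,16\delta^2)$-sparse.

Say that a gate \emph{enters} if it belongs to $\pa F'$ or $\red F'$, as the case may be, although the corresponding gate of $\mcG'$ is not in $F'$.
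This requires one of at most $K_1$ inner nodes to lie in $F'$, so it has probability at most $QK_1\delta$.

Each row of the table contains $\red$ exactly once.
Hence there is an absolute constant $K_0$ such that, for $\delta\le1$ and either sign, reducing through a whole round replaces $\delta$ by $K_0\delta^2$, and a given gate enters with probability at most $QK_0\delta$.

\medskip\noindent\emph{Step 5: iteration.}
Let $\ell$ be the least integer with $2^{2^\ell-1}\ge2^\ell\Delta$ and $\ell\ge1$.
Put $w_\Delta=\lambda^\ell$ and $L=\Delta+2-w_\Delta$.
Since $2^\ell=O(\log\Delta)$, the height bound holds with $\kappa=\log_2\lambda$.
For large $\Delta$, start from a horizontal path of $\lfloor L/\lambda^\ell\rfloor\ge2$ nodes of type $=$, whose ends are the gates.
Apply $\ell$ rounds, using the extra columns to make the successive lengths $\lfloor L/\lambda^j\rfloor$ for $j=\ell-1,\dots,0$.
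The final rectangle has diameter $\Delta$.

Given a set $F$ of nodes of the final network, let $F_j^\pm$ be its reductions through $j$ rounds, with $F_0^\pm=F$.
If $F_\ell^+=F_\ell^-=\emptyset$, then $F$ is harmless by \eqref{eq:reduce}.
For $k\le\ell$, define the families as follows.
\begin{itemize}
\item For $i\in\{a,b\}$, $F\in\mcF_i^k$ if the gate of $i$ lies in $F_j^+$ or $F_j^-$ for some $j\le k$.
\item $F\in\mcF_*^k$ if a gate enters in a later round, or if $F_\ell^+\cup F_\ell^-$ contains an inner node.
\end{itemize}
These families cover the harmful sets.
Membership of a node in $\pa F'$ or $\red F'$ depends only on the children of nodes at bounded graph distance from it, since only four colors are used.
Each operation stretches graph distances by a bounded factor, and lattice distance is at most graph distance.
This proves (1).

If $F$ is $(Q,\delta)$-sparse with $\delta\le1/(2K_0)$, the inner part of $F_j^\pm$ is $(Q,\delta_j)$-sparse, where
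\[
 \delta_j=K_0^{-1}(K_0\delta)^{2^j}\le2^{1-2^j}\delta\le2^{-j}\delta .
\]
Therefore $\PP(F\in\mcF_i^k)\le Q\delta+4QK_0\delta$, and
\[
 \PP(F\in\mcF_*^k)\le4QK_0\sum_{j\ge k}\delta_j+2Q\Delta\delta_\ell\le(8K_0+2)\,2^{-k}Q\delta .
\]
This proves (2).

If $k>\ell$, then $\Delta$ is bounded in terms of $k$.
Let $\mcF_a^k$ be the union of the three families for $k=\ell$, and let the other two be empty.
For the finitely many small values of $\Delta$, use a bare path of $\Delta+1$ nodes, let $\mcF_a^k$ consist of all nonempty sets, and let the other two be empty.
Enlarging $K$ and $R_k$ covers both cases.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:benign} and Lemma \ref{lem:checks}}
\label{app:density}

\begin{proof}[Proof of Proposition \ref{prop:benign}]
Each factor of $f$ involves at most four coordinates, on one site or two adjacent sites.
It is at least $1-\theta$ and has bounded derivatives.
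Each coordinate occurs in at most three factors.
This gives the conditions on $\nabla^2\log p$.

Expand $f$ as a sum over sets of checks, and integrate out all coordinates but two.
A term survives only if every coordinate that appears in it to an odd power is one of these two.
A single check has at least three such coordinates.
So do two checks, since their sets of ports differ, and so do three or more.
Only the constant term survives, which proves pairwise independence and the moment bound.

Now condition on the sites in $S$.
A check located in $S$ has at most one port outside $S$, and a port outside $S$ lies in at most one such check.
Hence the conditional law is generated in two steps.
First the free ports are drawn independently, with densities $\gamma(x)(1+u_i\psi(\omega_ix))$ for constants $|u_i|\le\theta$.
Then the free checks are drawn independently, with densities $\gamma(x)(1+u_c\psi(x))$, where $u_c=\prod_{i\in c}\psi(\omega_ix_i)$.

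Realize each draw as an increasing function of its own standard Gaussian seed.
A seed influences its own site and at most one neighbor.
So sets of sites at distance at least $2$ depend on disjoint seeds, which proves perfect mixing.

It remains to show that the map from seeds to coordinates is Lipschitz, since the Gaussian log-Sobolev inequality then transfers to its image.
Let $\phi$ be odd with $|\phi|\le1$, and let $|u|\le\theta$.
Let $\Phi_u$ be the distribution function of $\gamma(1+u\phi)$, and define $x=x(z,u)$ by $\Phi_u(x)=\Phi_0(z)$. Then
\[
 \partial_zx=\frac{\gamma(z)}{\gamma(x)(1+u\phi(x))},\qquad
 \partial_ux=-\frac{\int_{-\infty}^x\phi\gamma}{\gamma(x)(1+u\phi(x))}.
\]
The function $\gamma\circ\Phi_0^{-1}$ is concave, symmetric about $1/2$, and zero at the endpoints.
Also $\Phi_u\le2\Phi_0$ and $1-\Phi_u\le2(1-\Phi_0)$.
Hence $\gamma(z)\le2\gamma(x)$.
Since $\int\phi\gamma=0$, we have $|\int_{-\infty}^x\phi\gamma|\le\Phi_0(-|x|)\le2\gamma(x)$.
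Both derivatives are thus at most $2/(1-\theta)$ in absolute value.
The Jacobian of the full map has bounded entries, with boundedly many nonzero entries in each row and column.
Its operator norm is therefore bounded in terms of $A$ and $\Omega$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:checks}]
(1) Each coordinate is standard Gaussian, and $1+h(1)<3$.
By \eqref{eq:wrap}, $\PP(|\sin\omega_kX_k|\le A^{-1/2})\le3A^{-1/2}$.
The joint density of a check $c$ and its ports, relative to $\gamma$, is the corresponding factor of $f$.
If $c$ is violated and none of these at most four sines is that small, the factor is at most $1-\tanh^4\sqrt A$.

(2) A node belongs to the set with probability at most $10\rho$, and this event depends on the sites within distance $1$ of it.
A planar ball of radius $3$ has $25$ sites, so it holds at most $175$ nodes.
Any set $S$ of nodes thus contains at least $|S|/175$ nodes at mutual distance at least $4$.
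Their events are independent, by perfect mixing and the independence of the noise.

(3) Give port $i$ the bit $\chi_i(x)+\chi_i(x')$.
These bits sum to zero over every check attached outside $F$.
If the two ports of an edge disagree, its owner therefore lies in $F$, and we change the bit at the owner's port.
The result is an assignment that satisfies all nodes outside $F$ and has the same terminal bits.
These lie in $\mcC^+(F)=\{00,11\}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:terminal}}
\label{app:terminal}

\begin{proof}
Let $c=\{a,a'\}$ be the only check that contains $a$.
Put $\phi(x)=\psi(\omega x)$ and $\xi=\psi(X_c)\psi(\Omega X_{a'})$.
Given all other coordinates, $X_a$ has density $\gamma(1+\xi\phi)$.
Let $\beta=\E[\xi\mid X_{B\setminus\{a\}}(t)]$.
Given $X_{B\setminus\{a\}}(t)$, the variables $X_a$ and $X_a(t)$ then have densities $\gamma(1+\beta\phi)$ and $\gamma(1+\beta P_t\phi)$. Therefore
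\begin{equation}
\label{eq:va}
 v_a^B=\frac{\beta\,(P_t\phi)'(x_a)}{1+\beta P_t\phi(x_a)},\qquad |v_a^B|\le\Gamma\omega|\beta| .
\end{equation}

(1) Let $B$ be the set of all coordinates.
Choose $t_*$ so that $\PP(\chi_k(X)\ne\chi_k(X(t)))\le\rho$ for $t\le t_*$ whenever $k$ is a check or a terminal.
Each coordinate is a stationary Ornstein--Uhlenbeck process, so $t_*$ depends only on $A$ and $\omega$.

Let $X'$ be a conditionally independent copy of $X$ given $X_{B\setminus\{a\}}(t)$.
Let $F$ be the set of nodes with an attached check that is violated in $X$, or whose bits in $X$ and $X(t)$ differ.
Define $F'$ in the same way from $X'$ and $X(t)$.
Both sets are $(1,\varepsilon)$-sparse by Lemma~\ref{lem:checks}(2), so their union is harmful with probability at most $0.003$.
Also $\chi_b(X)\ne\chi_b(X')$ with probability at most $2\rho$.
By Lemma~\ref{lem:checks}(3), $\PP(\chi_a(X)\ne\chi_a(X'))\le1/4$.

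The conditional mean of $(-1)^{\chi_a(X)}$ is $\beta\int|\phi|\gamma$. Hence
\[
 \E\beta^2\ge\E(-1)^{\chi_a(X)+\chi_a(X')}\ge\tfrac12 .
\]
By \eqref{eq:va},
\[
 \E v_a^2=\E\Big[\beta^2\int\frac{((P_t\phi)')^2}{1+\beta P_t\phi}\,\gamma\Big]\ge\frac14\int((P_t\phi)')^2\gamma .
\]
By the Hermite expansion of $\phi$, the right side is positive and decreasing in $t$. Let $J$ be its value at $t_*$.

(2) By \eqref{eq:va}, it suffices to show that $|\beta|\le18Kh$, where $h=h(\Omega\sigma_t)$. We may assume $h<1$.
Condition on $X_{B\setminus\{a\}}(t)=y$, for an arbitrary $y$.
By reversibility of the Ornstein--Uhlenbeck process, the law of $X$ is proportional to $f$ times a product measure.
Its $k$th factor is $N(\alpha_ty_k,\sigma_t^2)$ for $k\in B\setminus\{a\}$, and $N(0,1)$ otherwise.
In particular, the factors of both terminals are symmetric about $0$.

Both $f$ and $\xi$ depend only on the phases $\varphi_k=\omega_kx_k\bmod2\pi$.
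For a port $k$ that is not a terminal, the $k$th factor gives $\varphi_k$ a density $g_k\in[1-h,1+h]$ relative to the uniform law, by \eqref{eq:wrap}.
Given the phases, mark each such port independently with probability $1-(1-h)/g_k(\varphi_k)\le2h$.
The set $F$ of nodes with a marked port is $(1,6h)$-sparse.
Given the marked set, the law of the phases has the same form as before, with $g_k$ replaced by $g_k-(1-h)$ at marked ports and by a constant at unmarked ones.

Suppose $F$ is harmless.
Then some assignment satisfies all nodes, vanishes at all marked ports, and has terminal bits $11$.
Negate the phases of the ports to which it gives the bit $1$.
Every check contains an even number of these ports, so $f$ is unchanged.
Each of them is unmarked or a terminal, so the law of the phases given the marked set is unchanged too.
But $a'$ has bit $1$, so $\xi$ changes sign.
Thus $\xi$ has mean zero given the marked set whenever $F$ is harmless.
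By Proposition~\ref{prop:wire}, $|\beta|\le\PP(F\text{ is harmful})\le18Kh$.
\end{proof}

\end{document}
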